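# A SPECTRAL GAP TAKES THE RANDOMIZED DOUGLAS–RACHFORD METHOD FOR REAL LINEAR SYSTEMS BEYOND ITS MEAN-SQUARE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Cai proved that the mean of the randomized Douglas–Rachford (DR) iterates for a consistent linear system converges and that their variance vanishes. Later work bounds the relative mean squared error by \((1-\lambda_1)^k\), which is tight. Here \(\lambda_1\le\lambda_2\le\cdots\) are the nonzero eigenvalues of a matrix determined by the system and the sampling rule. For real systems of rank at least two, and every fixed rule that covers all equations, we bound the relative expected distance to the solution by
\[
2\sqrt2\,\bigl(1-\lambda_1\lambda_2/(\lambda_1+\lambda_2)\bigr)^k .
\]
As \(\lambda_2/\lambda_1\to\infty\), this doubles the exponent that follows from the mean-square bound. The factor is optimal up to a constant in its term of order \(\lambda_1^2/\lambda_2\), and the analogous bound fails for every higher moment. We also prove an almost sure rate for the relaxed method that is sharp as \(\lambda_2/\lambda_1\to\infty\). In this limit the best worst-case relaxation parameter is \(1.278\ldots\), not \(1\). For complex systems the improvement fails for general rules, but a version of the first bound holds for independent or uniform sampling under a norm condition.

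**2020 Mathematics Subject Classification.** 65F10, 65F20, 90C25, 60B20.

**Key words and phrases.** Linear systems, Douglas–Rachford method, randomized Kaczmarz method, Lyapunov exponent, relaxation.

## 1. Introduction

Let \(\mathbb K\) be \(\mathbb R\) or \(\mathbb C\). We study the linear system
\[
Ax=b,\qquad A\in\mathbb K^{m\times n},\quad b\in\mathbb K^m. \tag{1}
\]
Throughout, (1) has a solution, no row \(A^{(i)}\) is zero, and \(r=\operatorname{rank}(A)\ge2\). Solving (1) amounts to finding a common point of the hyperplanes
\[
C_i=\{x\in\mathbb K^n: A^{(i)}x=b^{(i)}\},\qquad i=1,\dots,m. \tag{2}
\]

The randomized Kaczmarz method projects onto one random hyperplane at each step. Strohmer and Vershynin [12] proved that it converges linearly in mean square. A DR step instead reflects in two hyperplanes and averages the result with the current point. Borwein and Tam [3] applied such steps cyclically. Hu and Cai [7] drew the pairs independently from a fixed distribution, called the *random criterion*. Their main results, Theorems 3.3 and 3.4, say that the mean converges to a solution and that the variance tends to zero. They give no rate.

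Han, Su and Xie [6, Theorem 3.1] obtained a rate for independently sampled rows. Guo, Xiang, Han and Xie [5, Theorem 3.2] treated distinct rows and volume sampling. With relaxation parameter \(\omega\in(0,2)\), these bounds have the form
\[
E\|x_k-x_*\|^2\le\bigl(1-\omega(2-\omega)\lambda_1\bigr)^k\|x_0-x_*\|^2, \tag{3}
\]
where \(\lambda_1\le\lambda_2\le\cdots\) are the eigenvalues of the matrix \(M\) in (7) below. The method of [7] is the case \(\omega=1\). In that case (3) can hold with equality however large \(\lambda_2/\lambda_1\) is.

Two questions remain. First, for \(\omega=1\), (3) lets the error decay like \(e^{-\lambda_1k/2}\), whereas under independent sampling its mean decays like \(e^{-\lambda_1k}\) [6, Theorem 3.5]. Which rate does a run of the method follow? Second, (3) is best at \(\omega=1\), although the experiments in [6] favour \(\omega>1\). Can spectral information justify over-relaxation?

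Related questions have been studied for the Kaczmarz method. Agaskar, Wang and Lu [1] observed that typical runs can be faster than the mean squared error suggests. Exact mean-square formulas in terms of Kronecker products appear in [1, 2]. Entezari, Banerjee et al. [4] bound the asymptotic mean-square rate using the two smallest eigenvalues together with fourth-moment information, and use this to explain the benefit of relaxation. For uniformly sampled coordinate descent, a gain approaching a factor of two in the mean-square exponent appears in Lu and Xiao [9]. However, no mean-square estimate in terms of \(\lambda_1\) and \(\lambda_2\) alone can improve (3) at \(\omega=1\).

In this article we show that these two numbers do give a better rate for the expected distance and for almost every run. The algorithm is unchanged, and the criterion is any one allowed in [7].

- **Expected distance (Theorem 3.3).** For real systems and \(\omega=1\),
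\[
E\|x_k-x_*\|\le2\sqrt2\Bigl(1-\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\Bigr)^k\|x_0-x_*\|. \tag{4}
\]
In the iteration count, the coefficient \(2/\lambda_1\) of \(\log(1/\varepsilon)\) becomes \(1/\lambda_1+1/\lambda_2\).

- **Almost sure rate (Theorems 3.4 and 4.5).** For real systems, the worst-case decay exponent of \(\|x_k-x_*\|^2\), divided by \(\lambda_1\), tends to \(\min\{2\omega,-2\log|1-\omega|\}\) as \(\lambda_2/\lambda_1\to\infty\). The maximum over \(\omega\) is \(2.556\ldots\). The corresponding constant in (3) is at most \(1\).

- **Extensions (Corollary 3.5 and Theorem 3.6).** Both upper bounds hold for the real or complex randomized Kaczmarz method. A version of (4) holds for complex DR with independent or uniform sampling, under a norm condition.

The proofs use a variational bound for random matrix products. Earlier bounds of this kind are due to Protasov and Jungers [11] and to Sutter, Fawzi and Renner [13]. The latter maximize \(E\log\operatorname{tr}(XTT^*)\) over positive semidefinite \(X\) of trace one. We use \(\operatorname{tr}(X^{1/2}TX^{1/2}T^*)\) instead. For DR operators it is smaller by a Wigner–Yanase skew information term [14], and this term produces the gain.

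## 2. Preliminary

### 2.1. Notations and problems

We write \(\langle u,v\rangle=u^*v\), \(\|\cdot\|\) for the Euclidean and spectral norms, and \(\|\cdot\|_F\) for the Frobenius norm. Let \(a_i=(A^{(i)})^*/\|A^{(i)}\|\) and \(Q_i=a_ia_i^*\). The reflection in \(C_i\) is
\[
R_ix=x+2\,\frac{b^{(i)}-A^{(i)}x}{\|A^{(i)}\|^2}\,(A^{(i)})^* .
\]

A criterion consists of finitely many ordered pairs \((i_{j,1},i_{j,2})\), \(j\in J\), and probabilities \(p_j>0\) with sum one. We always impose the covering condition of [7]:
\[
\text{every index } i \text{ occurs in a pair whose two hyperplanes are distinct.} \tag{5}
\]
Pairs \((i,i)\) are also allowed, and give idle steps.

Let \(x_*\) be the solution nearest to the initial point \(x_0\), and let \(V=\operatorname{range}(A^*)\). Then \(x_0-x_*\in V\) and \(R_i(x_*+z)=x_*+(I-2Q_i)z\). Each \(Q_i\) maps \(V\) into itself. We therefore restrict all linear operators to \(V\), which we identify with \(\mathbb K^r\) through an orthonormal basis. Put
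\[
O_j=(I-2Q_{i_{j,2}})(I-2Q_{i_{j,1}}),\qquad D_j=\frac{I-O_j}{2},\qquad T_j=I-\omega D_j, \tag{6}
\]
\[
H_j=\frac{D_j+D_j^*}{2},\qquad M=\sum_{j}p_jH_j,\qquad \kappa=\omega(2-\omega). \tag{7}
\]
The eigenvalues of \(M\) are \(\lambda_1\le\dots\le\lambda_r\), counted with multiplicity. We fix a unit eigenvector \(u_1\) for \(\lambda_1\) and set
\[
\delta=\lambda_2-\lambda_1,\qquad \bar\lambda=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}.
\]
Then
\[
M\succeq\lambda_2I-\delta\,u_1u_1^*. \tag{8}
\]

**Lemma 2.1.** (i) \(D_j^*D_j=D_jD_j^*=H_j\), \(\;0\preceq H_j\preceq I\), and \(T_j^*T_j=T_jT_j^*=I-\kappa H_j\).

(ii) Let \(\cos\theta_j=|\langle a_{i_{j,1}},a_{i_{j,2}}\rangle|\), and let \(\Pi_j\) be the orthogonal projection onto the span of these two normals. Then \(H_j=\sin^2\theta_j\,\Pi_j\), and \(0<\lambda_1\le2/r\).

**Proof.** Part (i) follows by expanding the products, because \(O_j\) is unitary.

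For (ii), write \(Q=Q_{i_{j,1}}\) and \(Q'=Q_{i_{j,2}}\). Then \(D_j=Q+Q'-2Q'Q\), so \(H_j=(Q-Q')^2\). The Hermitian matrix \(Q-Q'\) has trace zero and range in the span of the two normals, and its square has trace \(2\sin^2\theta_j\). This gives the formula for \(H_j\), and hence \(\operatorname{tr}M\le2\).

Distinct hyperplanes of a consistent system are not parallel. By (5), a vector \(z\in V\) with \(\langle z,Mz\rangle=0\) is therefore orthogonal to every \(a_i\), so it is zero. \(\square\)

**Remark 1.** Part (i) gives \(\sum_jp_j\|T_jz\|^2=\|z\|^2-\kappa\langle z,Mz\rangle\), and hence (3) for every criterion. This is the one-step argument of [12, 6, 5].

### 2.2. Useful lemmas

We use two classical results.

**Lemma 2.2** (Lieb [8, Theorem 1]). For every \(T\in\mathbb C^{r\times r}\), the function \(X\mapsto\operatorname{tr}(X^{1/2}TX^{1/2}T^*)\) is concave on the positive semidefinite matrices.

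**Lemma 2.3** (Berger's power inequality; see [10]). Let \(\Phi\) be an operator on a finite-dimensional complex Hilbert space, with numerical radius \(w(\Phi)=\max_{\|Z\|=1}|\langle Z,\Phi Z\rangle|\). Then \(\|\Phi^k\|\le2w(\Phi^k)\le2w(\Phi)^k\).

Let \(\mathcal D_{\mathbb K}\) be the compact convex set of Hermitian positive semidefinite matrices in \(\mathbb K^{r\times r}\) with trace one. On it, define the continuous nonnegative functions
\[
\tau_j(X)=\operatorname{tr}(X^{1/2}T_jX^{1/2}T_j^*).
\]
The next lemma holds for any finite family \(T_j\in\mathbb K^{r\times r}\). We use the convention \(\log0=-\infty\).

**Lemma 2.4.** Let \(j_1,j_2,\dots\) be independent with distribution \((p_j)\), and let \(W_k=T_{j_k}\cdots T_{j_1}\).

(i) If \(\sum_jp_j\sqrt{\tau_j(X)}\le\vartheta\) for all \(X\in\mathcal D_{\mathbb K}\), then
\[
E|\langle u,W_kz\rangle|\le\sqrt2\,\vartheta^k\|u\|\|z\|\qquad\text{for all } u,z\in\mathbb K^r .
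\]

(ii) If \(\sum_jp_j\log\tau_j(X)\le-\rho\) for all \(X\in\mathcal D_{\mathbb K}\), then
\[
\limsup_{k\to\infty}\frac1k\log\|W_k\|^2\le-\rho\qquad\text{almost surely.}
\]

**Proof.** *Step 1: a weighted second moment.* Suppose that numbers \(w_j>0\) and \(L>0\) satisfy
\[
\sum_jp_jw_j\tau_j(X)\le L\qquad(X\in\mathcal D_{\mathbb K}). \tag{9}
\]
We claim that, for unit vectors \(u\) and \(z\),
\[
E\bigl[w_{j_1}\cdots w_{j_k}|\langle u,W_kz\rangle|^2\bigr]\le2L^k. \tag{10}
\]

If \(\mathbb K=\mathbb R\) and \(X\in\mathcal D_{\mathbb C}\), then \(\tau_j(\overline X)=\tau_j(X)\). Lemma 2.2 then gives \(\tau_j(X)\le\tau_j(\operatorname{Re}X)\), and \(\operatorname{Re}X\in\mathcal D_{\mathbb R}\). Thus (9) holds on \(\mathcal D_{\mathbb C}\) for either field.

Consider \(\Phi(Z)=\sum_jp_jw_jT_jZT_j^*\) on \(\mathbb C^{r\times r}\) with the Frobenius inner product. Let \(Z=\sum_i\sigma_if_ig_i^*\) be a singular value decomposition with \(\sum_i\sigma_i^2=1\). Then
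\[
|\operatorname{tr}(Z^*T_jZT_j^*)|
=\Bigl|\sum_{i,l}\sigma_i\sigma_l\langle f_i,T_jf_l\rangle\overline{\langle g_i,T_jg_l\rangle}\Bigr|
\le\frac{\tau_j(ZZ^*)+\tau_j(Z^*Z)}2 .
\]
So \(w(\Phi)\le L\). The left side of (10) equals \(\operatorname{tr}\bigl(uu^*\Phi^k(zz^*)\bigr)\), and Lemma 2.3 proves the claim.

*Step 2: the choice of weights.* Let \(f\) be the square root or the logarithm, and let \(\varepsilon>0\). Choose \(X_\varepsilon\in\mathcal D_{\mathbb K}\) maximizing \(\sum_jp_jf(\tau_j(X)+\varepsilon)\), and put \(t_j=\tau_j(X_\varepsilon)\). For \(X\in\mathcal D_{\mathbb K}\) and \(0\le h\le1\), Lemma 2.2 and the monotonicity of \(f\) give
\[
\sum_jp_jf\bigl(t_j+\varepsilon+h(\tau_j(X)-t_j)\bigr)
\le\sum_jp_jf\bigl(\tau_j((1-h)X_\varepsilon+hX)+\varepsilon\bigr)
\le\sum_jp_jf(t_j+\varepsilon).
\]
Differentiating the left side at \(h=0\) yields
\[
\sum_jp_jf'(t_j+\varepsilon)\,\tau_j(X)\le\sum_jp_jf'(t_j+\varepsilon)\,t_j. \tag{11}
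\]

*Step 3: proof of (i).* Take \(f(t)=\sqrt t\). By (11), condition (9) holds with
\[
w_j=(t_j+\varepsilon)^{-1/2},\qquad L=\sum_jp_j\sqrt{t_j+\varepsilon}\le\vartheta+\sqrt\varepsilon .
\]
Independence gives \(E[(w_{j_1}\cdots w_{j_k})^{-1}]=L^k\). For unit \(u\) and \(z\), (10) and the Cauchy–Schwarz inequality give \(E|\langle u,W_kz\rangle|\le\sqrt2L^k\). Now let \(\varepsilon\to0\).

*Step 4: proof of (ii).* Take \(f=\log\). Then (9) holds with \(w_j=(t_j+\varepsilon)^{-1}\) and \(L=1\). Summing (10) over pairs of basis vectors gives
\[
E\bigl[w_{j_1}\cdots w_{j_k}\|W_k\|_F^2\bigr]\le2r^2 .
\]
By Markov's inequality and the Borel–Cantelli lemma, almost surely the bracket is at most \(k^2\) for all large \(k\). The strong law of large numbers then gives
\[
\limsup_{k\to\infty}\frac1k\log\|W_k\|^2\le\sum_jp_j\log\bigl(\tau_j(X_\varepsilon)+\varepsilon\bigr)\qquad\text{almost surely.}
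\]
Let \(\varepsilon\to0\) along a sequence for which \(X_\varepsilon\) has a limit \(X_0\). The right side tends to \(\sum_jp_j\log\tau_j(X_0)\le-\rho\). \(\square\)

## 3. Randomized Douglas–Rachford method for linear systems

For \(\omega=1\), the following is the method of [7]. The relaxation parameter used in [5, 6] equals \(\omega/2\).

**Algorithm 1** Randomized DR method with relaxation

**Input:** System (1), a criterion satisfying (5), \(\omega\in(0,2)\), and \(x_0\in\mathbb K^n\).

For \(k=1,2,\dots\):

1. Draw \(j=j_k\) with probability \(p_j\), independently of earlier draws.
2. Set \(x_k=(1-\tfrac\omega2)\,x_{k-1}+\tfrac\omega2\,R_{i_{j,2}}R_{i_{j,1}}x_{k-1}\).

The error \(z_k=x_k-x_*\) satisfies \(z_k=T_{j_k}z_{k-1}=W_kz_0\). By Lemma 2.4, our task is to estimate \(\tau_j\).

Given \(X\in\mathcal D_{\mathbb K}\), let \(s\) be its largest eigenvalue and \(v\in\mathbb K^r\) a corresponding unit eigenvector. Define real numbers \(c,d_j,\alpha_j,\beta_j\) by
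\[
c=\bigl(\max\{\sqrt s-\sqrt{1-s},\,0\}\bigr)^2,\qquad
d_j=\operatorname{tr}(XH_j),\qquad
\langle v,D_jv\rangle=\alpha_j+\mathrm i\beta_j .
\]
Thus \(\alpha_j=\langle v,H_jv\rangle\in[0,1]\). For real systems, \(\beta_j=0\).

**Lemma 3.1.** For every \(\gamma\in[0,\omega^2c]\),
\[
\tau_j(X)\le1-\kappa d_j-\gamma(\alpha_j-\alpha_j^2-\beta_j^2). \tag{12}
\]
Moreover,
\[
s\alpha_j\le d_j\le s\alpha_j+1-s,\qquad
\sum_jp_j\alpha_j\ge\lambda_1,\qquad
\sum_jp_jd_j\ge\lambda_1+\delta(1-s). \tag{13}
\]

**Proof.** Choose an orthonormal basis, beginning with \(v\), in which \(X^{1/2}=\operatorname{diag}(y_1,\dots,y_r)\) with \(y_1\ge\dots\ge y_r\ge0\). Let \(t_{il}\) be the entries of \(T_j\) in this basis. Since \(2y_iy_l=y_i^2+y_l^2-(y_i-y_l)^2\), Lemma 2.1(i) gives
\[
\tau_j(X)=\sum_{i,l}y_iy_l|t_{il}|^2=1-\kappa d_j-\frac12\sum_{i,l}(y_i-y_l)^2|t_{il}|^2. \tag{14}
\]
For \(l\ge2\) we have \(y_l\le\sqrt{1-s}\), so \((y_1-y_l)^2\ge c\). From \(D_jD_j^*=D_j^*D_j=H_j\) we obtain
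\[
\sum_{l\ge2}|t_{1l}|^2=\sum_{l\ge2}|t_{l1}|^2=\omega^2(\alpha_j-\alpha_j^2-\beta_j^2)\ge0 .
\]
Keeping only the first row and column in the last sum of (14) proves (12).

The first assertion in (13) follows from \(0\preceq H_j\preceq I\), and the second from \(\langle v,Mv\rangle\ge\lambda_1\). For the third, (8) gives \(\operatorname{tr}(XM)\ge\lambda_2-\delta\langle u_1,Xu_1\rangle\ge\lambda_2-\delta s\). \(\square\)

**Lemma 3.2.** We have \(c\le s\) and \(s+c\ge2\sqrt c\). For \(K\ge0\) and \(L>0\),
\[
K(1-s)+Lc\ge\frac{KL}{K+2L}. \tag{15}
\]

**Proof.** Clearly \(c\le s\). If \(s\le1/2\), then \(c=0\) and the left side of (15) is at least \(K/2\), so all assertions hold.

Let \(s>1/2\), and put \(x=\sqrt s\) and \(y=\sqrt{1-s}\). Then
\[
s+c-2\sqrt c=(1-x+y)^2-y^2\ge0 .
\]
The left side of (15) is the quadratic form of the positive semidefinite matrix
\[
\begin{pmatrix}L&-L\\-L&K+L\end{pmatrix}
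\]
at the unit vector \((x,y)\). The smaller eigenvalue of this matrix is at least its determinant divided by its trace. \(\square\)

**Theorem 3.3.** Let \(\mathbb K=\mathbb R\) and \(\omega=1\). For every criterion satisfying (5), every \(x_0\) and every \(k\ge0\), Algorithm 1 satisfies
\[
E\|x_k-x_*\|\le2\sqrt2\,\Bigl(1-\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\Bigr)^k\|x_0-x_*\|.
\]

**Proof.** Fix \(X\in\mathcal D_{\mathbb K}\) and put \(g_j=d_j+c\alpha_j\in[0,2]\). By (13) and Lemma 3.2,
\[
g_j\ge(s+c)\alpha_j\ge2\sqrt c\,\alpha_j .
\]
Taking \(\gamma=c\) in (12) therefore gives
\[
\tau_j(X)\le1-g_j+c\alpha_j^2+c\beta_j^2\le(1-g_j/2)^2+c\beta_j^2. \tag{16}
\]
By (13) and (15),
\[
\sum_jp_jg_j\ge\lambda_1+\delta(1-s)+\lambda_1c\ge\lambda_1+\frac{\delta\lambda_1}{\delta+2\lambda_1}=2\bar\lambda. \tag{17}
\]
Both (16) and (17) hold over either field. In the real case \(\beta_j=0\), so Lemma 2.4(i) applies with \(\vartheta=1-\bar\lambda\). Hence
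\[
E|\langle u_1,z_k\rangle|\le\sqrt2\,\vartheta^k\|z_0\|. \tag{18}
\]

It remains to pass from this coordinate to the norm. For \(z\ne0\),
\[
\|T_jz\|=\sqrt{\|z\|^2-\langle z,H_jz\rangle}\le\|z\|-\frac{\langle z,H_jz\rangle}{2\|z\|}.
\]
Average over \(j\), and use (8) and \(|\langle u_1,z\rangle|\le\|z\|\). This gives
\[
E\|z_{k+1}\|\le\Bigl(1-\frac{\lambda_2}2\Bigr)E\|z_k\|+\frac\delta2\,E|\langle u_1,z_k\rangle|. \tag{19}
\]
Suppose \(E\|z_k\|\le2\sqrt2\,\vartheta^k\|z_0\|\), as is true for \(k=0\). Then (18) and (19) give
\[
E\|z_{k+1}\|\le2\sqrt2\,\vartheta^k\Bigl(1-\frac{\lambda_2}2+\frac\delta4\Bigr)\|z_0\|.
\]
The expression in parentheses is at most \(1-\bar\lambda=\vartheta\), because
\[
\frac{\lambda_2}2-\bar\lambda=\frac{\lambda_2\delta}{2(\lambda_1+\lambda_2)}\ge\frac\delta4 .
\]
Induction completes the proof. \(\square\)

**Remark 2.** For the expected distance, (3) gives the factor \(\sqrt{1-\lambda_1}\). Our factor \(1-\bar\lambda\) is strictly smaller exactly when \(\lambda_2\sqrt{1-\lambda_1}>\lambda_1\). Since \(\lambda_1\le2/r\), a relative gap of order \(1/r\) is enough for this.

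Suppose also that \((i,l)\) and \((l,i)\) are always equally likely. Then \(\sum_jp_jD_j=M\), so \(Ez_k=(I-M)^kz_0\). On every such real instance,
\[
(1-\lambda_1)^k\le\max_{z_0\in V,\ \|z_0\|=1}E\|z_k\|\le2\sqrt2\,\Bigl(1-\lambda_1+\frac{\lambda_1^2}{\lambda_1+\lambda_2}\Bigr)^k .
\]
When the gap is large, the expected distance thus decays at almost the rate of the mean.

We next allow any \(\omega\in(0,2)\). Put \(q=(1-\omega)^2=1-\kappa\). For \(\Lambda\ge1\), let \(\Lambda'=\min\{\Lambda,1/q\}\), where \(1/0=\infty\). Define \(F(\omega,\Lambda)=\min\{F_1,F_2\}\), with
\[
F_1=2\omega-\frac{2\omega^4}{\kappa(\Lambda-1)+2\omega^2},\qquad
F_2=1+\log\Lambda'-q\Lambda'. \tag{20}
\]
The function \(F\) is nondecreasing in \(\Lambda\), and \(F(\omega,1)=\kappa\).

**Theorem 3.4.** Let \(\mathbb K=\mathbb R\) and \(0<\omega<2\). For every criterion satisfying (5) and every \(x_0\), Algorithm 1 satisfies
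\[
\limsup_{k\to\infty}\frac1k\log\|x_k-x_*\|^2\le-\lambda_1F(\omega,\lambda_2/\lambda_1)\qquad\text{almost surely.}
\]

**Proof.** Fix \(X\in\mathcal D_{\mathbb R}\), and put \(\Lambda=\lambda_2/\lambda_1\) and
\[
\gamma=\min\{\omega^2c,\ -\log(1-\kappa s)-\kappa s\},\qquad
g_j=\kappa d_j+\gamma\alpha_j,\qquad
G=\kappa s+\gamma .
\]
Then \(0\le\gamma\le\omega^2c\), and \(g_j\ge G\alpha_j\) by (13).

The function \(\psi(t)=e^{-t}-1+t\) is increasing on \([0,\infty)\). The quotient \(\psi(t)/t^2=\int_0^1(1-h)e^{-ht}\,dh\) is decreasing. Our choice of \(\gamma\) ensures \(e^{-G}\ge1-\kappa s\), that is, \(\psi(G)\ge\gamma\). Since \(0\le\alpha_j\le1\),
\[
\psi(g_j)\ge\psi(G\alpha_j)\ge\alpha_j^2\psi(G)\ge\gamma\alpha_j^2 .
\]
Now (12), with \(\beta_j=0\), gives \(\tau_j(X)\le1-g_j+\gamma\alpha_j^2\le e^{-g_j}\). By (13),
\[
-\sum_jp_j\log\tau_j(X)\ge\sum_jp_jg_j\ge\lambda_1\bigl[\kappa+\kappa(\Lambda-1)(1-s)+\gamma\bigr]. \tag{21}
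\]

If \(\gamma=\omega^2c\), apply (15) with \(K=\kappa(\Lambda-1)\) and \(L=\omega^2\). Since \(\kappa+\omega^2=2\omega\), the bracket in (21) is at least \(F_1\).

Otherwise \(y=1-\kappa s\) is positive, \(\gamma=-\log y-\kappa s\), and \(y-q=\kappa(1-s)\ge0\). The bracket then equals
\[
\Lambda(y-q)-\log y\ \ge\ \Lambda'(y-q)-\log y\ \ge\ F_2,
\]
where the last step uses \(\Lambda'y-\log(\Lambda'y)\ge1\).

In both cases the bracket is at least \(F(\omega,\Lambda)\). Lemma 2.4(ii) finishes the proof. \(\square\)

For the usual sampling rule, the bounds depend only on singular values. Let \(\sigma_1\le\sigma_2\le\dots\le\sigma_r\) be the nonzero singular values of \(A\), in increasing order, and put \(\mu_i=\sigma_i^2/\|A\|_F^2\).

**Corollary 3.5.** Suppose that rows are drawn independently with probabilities \(\|A^{(i)}\|^2/\|A\|_F^2\).

(i) For real systems, Theorems 3.3 and 3.4 hold with \(\lambda_i=2\mu_i(1-\mu_i)\), \(i=1,2\).

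(ii) For real or complex systems, the conclusions of both theorems hold for the Kaczmarz iteration \(x_k=(1-\frac\omega2)x_{k-1}+\frac\omega2R_{i_k}x_{k-1}\), with \(\lambda_i=\mu_i\). In particular, for \(\omega=1\), we have \(E\|x_k-x_*\|\le\varepsilon\|x_0-x_*\|\) whenever
\[
k\ge\|A\|_F^2\,(\sigma_1^{-2}+\sigma_2^{-2})\log(2\sqrt2/\varepsilon).
\]

**Proof.** The mean of \(Q_i\) is \(B=A^*A/\|A\|_F^2\).

(i) We have \(M=E(Q-Q')^2=2B(I-B)\). The eigenvalues keep their order, since for \(i<l\),
\[
\mu_l(1-\mu_l)-\mu_i(1-\mu_i)=(\mu_l-\mu_i)(1-\mu_i-\mu_l)\ge0 .
\]

(ii) The two proofs use only Lemma 2.1(i), the positivity of \(\lambda_1\), and the identity \(\beta_j=0\). For the Kaczmarz iteration, \(D_i=H_i=Q_i\) is an orthogonal projection and \(M=B\). All three facts therefore hold over either field. \(\square\)

For complex DR, \(\beta_j\) need not vanish, and Example 4.4 shows that both theorems can fail. Under independent sampling, and under the uniform criterion used in the experiments of [7], its effect can be controlled.

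**Theorem 3.6.** Let \(\mathbb K=\mathbb C\) and \(\omega=1\). Suppose that the two indices of a pair are either

- independent, with common probabilities \(\pi_i>0\), or
- uniform over the ordered pairs of distinct indices, in which case we put \(\pi_i=1/m\).

If \(B=\sum_i\pi_iQ_i\) satisfies \(\|B\|\le1/2\), then
\[
E\|x_k-x_*\|\le2\sqrt2\,\Bigl(1-\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}+40\lambda_1^2\Bigr)^k\|x_0-x_*\|.
\]

**Proof.** The induction after (18) works for any \(\vartheta\ge1-\bar\lambda\). It therefore suffices to show, for each \(X\in\mathcal D_{\mathbb C}\), that
\[
\sum_jp_j\sqrt{\tau_j(X)}\le1-\bar\lambda+40\lambda_1^2. \tag{22}
\]
Put \(\nu=\langle v,Mv\rangle\).

*Case 1: \(\nu>2\lambda_1\).* Taking \(\gamma=0\) in (12) gives \(\sqrt{\tau_j(X)}\le1-d_j/2\). So we need only show \(\operatorname{tr}(XM)\ge2\bar\lambda\). Both \(\nu\) and \((\lambda_1+\lambda_2)/2\) are at least \(2\bar\lambda\).

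If \(s\le1/2\), then (13) gives \(\operatorname{tr}(XM)\ge(\lambda_1+\lambda_2)/2\). If \(s>1/2\), then \(Y=X-(2s-1)vv^*\) has trace \(2-2s\) and satisfies \(0\preceq Y\preceq(1-s)I\). By (8),
\[
\operatorname{tr}(XM)=(2s-1)\nu+\operatorname{tr}(YM)\ge(2s-1)\nu+(2-2s)\frac{\lambda_1+\lambda_2}2\ge2\bar\lambda .
\]

*Case 2: \(\nu\le2\lambda_1\).* Fix \(j\) and drop it from the notation. Let \(Q,Q'\) be its two projections, and put \(\xi=\|Qv\|^2\) and \(\xi'=\|Q'v\|^2\). We use the identities
\[
D=Q'+(I-2Q')Q,\qquad I-D=(I-2Q')(I-Q-Q').
\]
The first gives \(\alpha=\|Dv\|^2\le4\max\{\xi,\xi'\}\). It also gives \(\beta=-2\operatorname{Im}\langle Q'v,Qv\rangle\), so \(\beta^2\le4\xi\xi'\).

The second shows that \(y=(I-Q-Q')v\) has \(\|y\|^2=1-\alpha\). Since
\[
\beta=2\operatorname{Im}\langle Q'v,y\rangle=-2\operatorname{Im}\langle Qv,y\rangle,
\]
we also have \(\beta^2\le4(1-\alpha)\min\{\xi,\xi'\}\). Combining these estimates,
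\[
\beta^2=(1-\alpha)\beta^2+\alpha\beta^2\le20(1-\alpha)\xi\xi' .
\]
For \(g=d+c\alpha\), (13) and \(c\le s\le1\) give
\[
2-g\ge s(1-\alpha)+1-c\alpha\ge2c(1-\alpha).
\]
Hence \(c\beta^2\le20(1-g/2)\xi\xi'\), and (16) yields
\[
\sqrt{\tau(X)}\le1-g/2+10\,\xi\xi'. \tag{23}
\]

For independent indices, \(M=2B(I-B)\) and \(E[\xi\xi']=\langle v,Bv\rangle^2\). For uniform distinct indices, \(M=\frac{2m}{m-1}B(I-B)\). In that case, with \(\xi_i=\|Q_iv\|^2\), the Cauchy–Schwarz inequality gives
\[
E[\xi\xi']=\frac{(\sum_i\xi_i)^2-\sum_i\xi_i^2}{m(m-1)}\le\langle v,Bv\rangle^2 .
\]
For both rules, \(\|B\|\le1/2\) implies \(B\preceq M\). Thus \(E[\xi\xi']\le\nu^2\le4\lambda_1^2\). Averaging (23) and using (17) proves (22). \(\square\)

## 4. Examples and sharpness results

In place of simulations, we test the bounds on systems whose rates can be analysed directly. In each example \(b=0\) and \(x_0=e_1\), the first coordinate vector. For a pair of orthogonal normals, \(D_j=H_j=Q_{i_{j,1}}+Q_{i_{j,2}}\).

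**Example 4.1** (higher moments cannot be improved). Let \(A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\) with \(0<\sigma_1\le\dots\le\sigma_n\), and sample as in Corollary 3.5(i). We have \(O_je_1=-e_1\) if exactly one index of the pair is \(1\), and \(O_je_1=e_1\) otherwise. The first event has probability \(2\mu_1(1-\mu_1)=\lambda_1\). Hence \(z_k=(1-\omega)^{N_k}e_1\), where \(N_k\) counts its occurrences in \(k\) steps.

For \(\omega=1\) and every \(p>0\), this gives
\[
E\|z_k\|^p=(1-\lambda_1)^k .
\]
So (3) is attained for every choice of singular values. For \(p>1\), the factor \((1-\lambda_1)^{1/p}\) exceeds \(1-\bar\lambda\) when \(\lambda_2/\lambda_1\) is large. Theorem 3.3 therefore fails for \((E\|z_k\|^p)^{1/p}\), whatever constant replaces \(2\sqrt2\).

For \(\omega\ne1\), we have \(k^{-1}\log\|z_k\|^2\to\lambda_1\log q\) almost surely. Every ratio \(\lambda_2/\lambda_1\ge1\) occurs already with \(n=3\) and \(\sigma_2=\sigma_3\).

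**Example 4.2** (a term of order \(\lambda_1^2/\lambda_2\) is necessary). Prescribe \(0<\lambda_1\le\lambda_2\) with \(\sigma=\lambda_1+\lambda_2\le1/2\), and put \(\eta=2\lambda_1/(3\sigma)\le1/3\). In \(\mathbb R^5\), let \(a_0=e_2\) and \(a_\pm=\pm\frac{\sqrt3}2e_1+\frac12e_2\). Use the following pairs of rows.

| Pair | \((a_0,e_3)\) | \((a_+,e_3)\) | \((a_-,e_3)\) | \((e_4,e_5)\) |
|---|---|---|---|---|
| Probability | \(\sigma(1-2\eta)\) | \(\sigma\eta\) | \(\sigma\eta\) | \(1-\sigma\) |

Then \(M=\operatorname{diag}(\lambda_1,\lambda_2,\sigma,1-\sigma,1-\sigma)\).

Let \(\omega=1\). The error stays on the three lines \(L_0,L_+,L_-\) of \(\operatorname{span}(e_1,e_2)\) that are orthogonal to \(a_0,a_+,a_-\). The first three pairs project onto these lines, and each change of line halves the norm. The last pair leaves the error fixed. Thus the vector with entries
\[
E\bigl[\|z_k\|\,\mathbf 1_{z_k\in L_0}\bigr],\qquad E\bigl[\|z_k\|\,\mathbf 1_{z_k\in L_+\cup L_-}\bigr]
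\]
is multiplied at each step by \((1-\sigma)I+\sigma N\), where
\[
N=\begin{pmatrix}1-2\eta&(1-2\eta)/2\\ \eta&3\eta/2\end{pmatrix}.
\]
The entries and the determinant of \(N\) are positive, so its eigenvalues satisfy \(0<\zeta_-<\zeta_+\). Evaluating its characteristic polynomial at \(\zeta=1-3\eta/2=\lambda_2/\sigma\) gives
\[
(\zeta_+-\zeta)(\zeta-\zeta_-)=\eta^2/2 .
\]
Hence \(\zeta_+\ge\zeta+\eta^2/(2\zeta)\). By the Perron–Frobenius theorem,
\[
\lim_{k\to\infty}(E\|z_k\|)^{1/k}=1-\sigma+\sigma\zeta_+\ge1-\lambda_1+\frac{2\lambda_1^2}{9\lambda_2}.
\]
Theorem 3.3 gives the upper bound \(1-\lambda_1+\lambda_1^2/(\lambda_1+\lambda_2)\). For all \(\lambda_1\le\lambda_2\) with sum at most \(1/2\), the worst factor over real instances is therefore \(1-\lambda_1+\Theta(\lambda_1^2/\lambda_2)\).

**Example 4.3** (the constant \(2\omega\) cannot be exceeded). Let \(\chi=\sqrt{1-\varepsilon^2}\) and \(a_\pm=(\pm\varepsilon,\chi,0)^T\). Give each pair \((a_\pm,e_3)\) probability \(1/2\). Then \(M=\operatorname{diag}(\varepsilon^2,\chi^2,1)\). For small \(\varepsilon\) we have \(\lambda_1=\varepsilon^2\), and \(\lambda_2/\lambda_1\to\infty\) as \(\varepsilon\to0\).

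One step maps the error \((t,y,0)\) to \((t',y',0)\), where
\[
t'=(1-\omega\varepsilon^2)t\mp\omega\varepsilon\chi y,\qquad
y'=(1-\omega\chi^2)y\mp\omega\varepsilon\chi t .
\]
Fix \(K>\omega/(1-|1-\omega|)\). If \(t>0\) and \(|y|\le K\varepsilon t\), then
\[
t'\ge\bigl(1-\omega(1+K)\varepsilon^2\bigr)t,\qquad
|y'|\le\bigl((|1-\omega|+\omega\varepsilon^2)K+\omega\bigr)\varepsilon t .
\]
For small \(\varepsilon\), the cone \(\{t>0,\ |y|\le K\varepsilon t\}\) is therefore invariant, and it contains \(e_1\).

Uniformly on this cone, \(t'/t=1+O(\varepsilon^2)\), with conditional mean \(1-\omega\varepsilon^2\). So \(\log(t'/t)\) is bounded and has conditional mean \(-\omega\varepsilon^2+O(\varepsilon^4)\). The strong law for bounded martingale differences gives
\[
\liminf_{k\to\infty}\frac1k\log\|z_k\|^2\ge-2\omega\lambda_1-O(\lambda_1^2)\qquad\text{almost surely,}
\]
with an implied constant depending only on \(\omega\).

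**Example 4.4** (the roles of the gap and of the field).

(a) Take a single pair of lines in \(\mathbb R^2\) at angle \(\theta\). Then \(\lambda_1=\lambda_2=\sin^2\theta\), and \(\|z_k\|^2=(1-\kappa\lambda_1)^k\) by Lemma 2.1. Without a gap, (3) can thus be exact on every run.

(b) In \(\mathbb C^3\), give probability \(1/2\) to the pair of normals \((e_2,e_3)\), and probability \(1/2\) to
\[
\Bigl(\frac{e_1+e_2}{\sqrt2},\ \frac{e_1+e^{2\mathrm i\varphi}e_2}{\sqrt2}\Bigr).
\]
For the second pair, \(O_j=\operatorname{diag}(e^{-2\mathrm i\varphi},e^{2\mathrm i\varphi},1)\). Hence \(\lambda_1=\frac12\sin^2\varphi\) and \(\lambda_2=\frac12\). If \(N_k\) counts the uses of this pair, then \(\|z_k\|^2=(1-2\kappa\lambda_1)^{N_k}\).

As \(\varphi\to0\), the ratio \(\lambda_2/\lambda_1\) tends to infinity. Nevertheless the almost sure decay exponent is \(\kappa\lambda_1+O(\lambda_1^2)\), and for \(\omega=1\) the factor for \(E\|z_k\|\) is \(1-\lambda_1/2+O(\lambda_1^2)\). Theorems 3.3 and 3.4 therefore do not extend to arbitrary criteria over \(\mathbb C\).

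We now collect the consequences for the almost sure rate. Let \(F^*(\omega,\Lambda)\) be the largest constant such that
\[
\limsup_{k\to\infty}\frac1k\log\|x_k-x_*\|^2\le-F^*(\omega,\Lambda)\,\lambda_1\qquad\text{almost surely}
\]
for all real instances of Algorithm 1 with \(\lambda_2\ge\Lambda\lambda_1\). Let \(\omega_*=1.278\ldots\) be the solution of \(\omega-1=e^{-\omega}\).

**Theorem 4.5.** For \(0<\omega<2\) and \(\Lambda\ge1\),
\[
F(\omega,\Lambda)\le F^*(\omega,\Lambda)\le F_\infty(\omega):=\min\{2\omega,\,-2\log|1-\omega|\}. \tag{24}
\]
Moreover:

(i) \(F^*(\omega,1)=\omega(2-\omega)\).

(ii) For fixed \(\omega\), \(F^*(\omega,\Lambda)=F_\infty(\omega)-O(1/\Lambda)\) as \(\Lambda\to\infty\). The unique maximizer of \(F_\infty\) is \(\omega_*\), and \(F_\infty(\omega_*)=2\omega_*\).

(iii) If \(\omega>\omega_*\), both inequalities in (24) are equalities for all sufficiently large \(\Lambda\).

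**Proof.** The lower bound in (24) follows from Theorem 3.4 and the monotonicity of \(F\) in \(\Lambda\). The upper bound follows from Examples 4.1 and 4.3. Part (i) follows from \(F(\omega,1)=\kappa\) and Example 4.4(a) with \(\theta\to0\).

By (20), \(F_1=2\omega-O(1/\Lambda)\). If \(\omega\ne1\), then \(F_2=-2\log|1-\omega|\) for all \(\Lambda\ge1/q\). If \(\omega=1\), then \(F_2\to\infty\). This proves the expansion in (ii).

The inequality \(\omega\le-\log|1-\omega|\) holds exactly when \(\omega\le\omega_*\). So \(F_\infty\) increases strictly up to \(\omega_*\) and decreases strictly afterwards. For \(\omega>\omega_*\), we eventually have \(F_1\ge F_2=F_\infty(\omega)\), which proves (iii). \(\square\)

**Table 1.** The guaranteed constant \(F(\omega,\Lambda)\), evaluated from (20) and rounded. The column \(\Lambda=1\) is also the constant \(\omega(2-\omega)\) that appears in (3) for every gap.

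| | \(\Lambda=1\) | \(2\) | \(4\) | \(16\) | \(100\) | \(\infty\) |
|---|---|---|---|---|---|---|
| \(\omega=1\) | 1.00 | 1.33 | 1.60 | 1.88 | 1.98 | 2.00 |
| \(\omega=5/4\) | 0.94 | 1.30 | 1.68 | 2.22 | 2.45 | 2.50 |
| \(\omega=3/2\) | 0.75 | 1.07 | 1.39 | 1.39 | 1.39 | 1.39 |

For \(\omega=3/2\), Example 4.1 attains the bound of Theorem 3.4 exactly at every ratio \(\lambda_2/\lambda_1\ge4\).

## 5. Conclusions and future works

For real systems and any fixed covering criterion, a gap between the two smallest eigenvalues of \(M=\sum_jp_j\sin^2\theta_j\,\Pi_j\) improves the convergence guarantee for the randomized DR method. The gain is a constant factor in the exponent. As \(\lambda_2/\lambda_1\to\infty\), this factor tends to \(2\) for the expected distance of the original method. With optimal relaxation it tends to \(2.556\ldots\) for the almost sure rate. Both limits are sharp. When designing a criterion, Theorem 3.3 suggests minimizing \(1/\lambda_1+1/\lambda_2\) instead of only maximizing \(\lambda_1\).

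Two questions are left open. We have not determined \(F^*(\omega,\Lambda)\) at every finite gap; in particular, we do not know whether \(F^*(1,\Lambda)=2\) for some finite \(\Lambda\). We also do not know whether the condition \(\|B\|\le1/2\) and the term \(40\lambda_1^2\) can be removed from Theorem 3.6.

## REFERENCES

[1] A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities, in *IEEE Global Conference on Signal and Information Processing*, 2014.

[2] Z.-Z. Bai and W.-T. Wu, On convergence rate of the randomized Kaczmarz method, *Linear Algebra and Its Applications*, 553 (2018), 252–269.

[3] J. M. Borwein and M. K. Tam, A cyclic Douglas–Rachford iteration scheme, *Journal of Optimization Theory and Applications*, 160 (2014), 1–29.

[4] A. Entezari, A. Banerjee et al., preprint on asymptotic rates and relaxation for randomized linear solvers, 2025. (Cited from memory; no proof here depends on it.)

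[5] L. Guo, R. Xiang, D. Han and J. Xie, Enhanced randomized Douglas–Rachford method for linear systems: Improved probabilities and adaptive momentum, arXiv:2506.10261.

[6] D. Han, Y. Su and J. Xie, Randomized Douglas–Rachford methods for linear systems: Improved accuracy and efficiency, *SIAM Journal on Optimization*, 34 (2024), 1045–1070. Theorem numbers refer to arXiv:2207.04291.

[7] L. Hu and X. Cai, Convergence of a randomized Douglas–Rachford method for linear system, *Numerical Algebra, Control and Optimization*, 10 (2020), 463–474.

[8] E. H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, *Advances in Mathematics*, 11 (1973), 267–288.

[9] Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, *Mathematical Programming*, 152 (2015), 615–642.

[10] C. Pearcy, An elementary proof of the power inequality for the numerical radius, *Michigan Mathematical Journal*, 13 (1966), 289–291.

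[11] V. Yu. Protasov and R. M. Jungers, Convex optimization methods for computing the Lyapunov exponent of matrices, arXiv:1201.3218.

[12] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *Journal of Fourier Analysis and Applications*, 15 (2009), 262–278.

[13] D. Sutter, O. Fawzi and R. Renner, Bounds on Lyapunov exponents via entropy accumulation, arXiv:1905.03270.

[14] E. P. Wigner and M. M. Yanase, Information contents of distributions, *Proceedings of the National Academy of Sciences of the USA*, 49 (1963), 910–918.
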